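# Stabilizability Is Sufficient, and Essentially Necessary, for Asymptotic Optimality of Restless Bandits on Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost restless bandits whose arms have countable or continuous state spaces and unbounded costs. Here the unichain and aperiodicity conditions of the finite-state theory no longer suffice: Whittle's relaxation can have a geometrically ergodic solution while every $N$-armed policy has infinite cost. We show that the missing condition is stabilizability. If some finite group of arms can be kept stable with budget to spare, then, under a communication condition, an explicit policy has an $O(1/\sqrt N)$ optimality gap. No mixing rate, extra moment, indexability or global attractor is assumed. We also derive stabilizability from drift conditions on a single arm. For two broad classes of countable arms we obtain a dichotomy. Below a critical budget the optimal cost is infinite for every $N$, and above it the optimal cost is within $O(1/\sqrt N)$ of Whittle's bound. Applications include queues, age of information, Kalman filtering with packet loss, and partially observed arms.

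**Keywords:** restless bandits; long-run average cost; infinite state space; asymptotic optimality; stability.

## 1. Introduction

In a restless bandit (RB) [1], a decision maker controls $N$ Markov decision processes, called arms, that share a budget at every time step. Exact optimization is intractable [3]. The usual goal is therefore an *asymptotically optimal* policy, whose per-arm optimality gap vanishes as $N\to\infty$.

For finite arms this goal is well understood. Index and priority policies reach it under a global attractor property [2, 4, 5]. Hong, Xie, Chen and Wang [7] removed that property. They obtained an $O(1/\sqrt N)$ gap whenever the optimal single-armed policy is an aperiodic unichain, and they listed infinite state spaces as an open direction.

Many standard RB models are infinite. The state is a queue length, the age of an update, an error variance or a belief. The cost is often unbounded, and an unattended arm is often unstable.

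The finite-state arguments do not carry over. They let some arms absorb the fluctuations of the budget, and a single such arm may now have infinite average cost. They also use a mixing time that is uniform over states. Truncation does not settle the matter, because over an infinite horizon the system visits arbitrarily bad states. In fact, the theorem of [7] is false on countable spaces (Example 1). This raises the question: *when can Whittle's bound be attained asymptotically on an infinite state space, and at what rate?*

### 1.1 Our contributions

**Answer to the question.** We prove three theorems.

- Theorem 1 gives an $O(1/\sqrt N)$ gap on a general state space under a communication condition and stabilizability. The single-armed solution may mix arbitrarily slowly, and only its mean cost must be finite.
- Theorem 2 derives stabilizability from a drift condition for one single-armed policy and a one-step growth bound.
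- Theorem 3 shows, for two classes of countable arms, that stabilizability is also necessary, except possibly at one critical budget.

To our knowledge, these are the first asymptotic optimality results for general average-cost RBs with infinite state spaces.

**Policy design.** Our *commitment policy* lets arms follow independent virtual copies and grants their requests in the order of their IDs. It interrupts an arm only in a core set of states, or just after the arm leaves that set. An arm admitted beyond the core is served until it returns, and a quota keeps these commitments feasible. Interrupted arms are handed to a stabilizing rule.

**Proof techniques.** Because of the commitments, each interruption has bounded expected cost. Because of the ID order, interruptions can be bounded in terms of the disturbed arms with smaller IDs. A meta-theorem turns these two first-moment estimates into the $O(1/\sqrt N)$ bound.

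### 1.2 Paper organization

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 states the policy and the results. Section 5 contains the meta-theorem. Sections 6–8 prove Theorems 1–3. Section 9 treats applications, and Section 10 concludes.

## 2. Related work

**Related work on finite arms.** The global attractor property of [2, 4, 5] was replaced by a synchronization assumption in [6] and by unichain and aperiodicity in [7]. The papers [8, 9] prove $o(1)$ gaps under weaker conditions, and [10] analyzes model predictive control. Other work treats heterogeneous arms [12] and faster rates under non-degeneracy [5, 11, 13]. All of these results concern finite state spaces.

**Related work on infinite arms.** This literature proceeds model by model. Indexability is known for queues [14], two-state hidden channels [15] and scalar Kalman filters [16]. Constant-factor approximations appear in [17]. Asymptotic optimality of Whittle's policy has been proved for particular channel and age models, under recurrence conditions or other model-specific hypotheses [18–20].

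**Ideas used here.** Virtual copies come from [6], and the ID order comes from [7]. Steering with a randomized policy appears in [8, 9]. Our stability notion follows Foster–Lyapunov theory [21] and Sennott's standard policies [22]. We also use the convex analytic method [23] and a form of asymptotic coupling [25]. The new ingredients are the commitment rule, the first-moment analysis, and the stabilizer of Theorem 2.

## 3. Problem setup

### 3.1 Restless bandit problem

An arm has a standard Borel state space $\mathbb S$, a finite action set $\mathbb A$, a kernel $P(s,a,\cdot)$ and a measurable cost $c(s,a)\in[0,\infty)$. Action $a$ consumes $w(a)\in\{0,\dots,W\}$ units of budget, and the passive action $0$ consumes none. The classical RB has $\mathbb A=\{0,1\}$ and $w(a)=a$. Allowing $W>1$ lets one bundle several classes of arms into a single arm.

An action vector *fits* an integer $m$ if its total consumption equals $m$ (the *equality form*) or is at most $m$ (the *inequality form*). Fix $\alpha\in(0,W)$. At each step the actions of the $N$ arms must fit $B=\lfloor\alpha N\rfloor$. In the equality form we require $\alpha N$ to be an integer. Given the actions, the arms move independently.

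Policies may randomize and use the history. Define
$$
C(\pi,\mathbf S_0)=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i=1}^N\mathbb E\,c(S_t(i),A_t(i)),\qquad C^*(N,\mathbf S_0)=\inf_\pi C(\pi,\mathbf S_0).
$$

Let $K_M=\{s:\min_a c(s,a)\le M\}$. For vectors of states and actions, $P_{\mathbf a}f(\mathbf s)$ is the expectation of $f$ after one step, and
$$
v(\mathbf s,\mathbf a)=\sum_i\big(1+c(s_i,a_i)\big).
$$

### 3.2 LP relaxation

Whittle's relaxation minimizes $c(y)=\int c\,dy$ over probability measures $y$ on $\mathbb S\times\mathbb A$, subject to
$$
\int P(s,a,\cdot)\,y(ds,da)=y(\cdot\times\mathbb A),\qquad \int w\,dy=\alpha .
$$
In the inequality form, the last constraint is $\int w\,dy\le\alpha$. The value is denoted by $C^{\rm rel}$.

For a feasible $y$, write $y(ds,a)=\mu(ds)\bar\pi(a\mid s)$, and let $Q$ be the kernel of the single-armed policy $\bar\pi$. Call $y$ *simple* if $\mu$ is a finite mixture of ergodic invariant laws of $Q$.

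Call the arm *regular* if $\mathbb S$ is Polish, $P$ is weakly continuous, $c$ is lower semicontinuous and every $K_M$ is compact. A countable arm with finite sets $K_M$ is regular. The three lemmas of this section are proved in Appendix A.

**Lemma 1.** *For a regular arm, $C^*(N,\mathbf S_0)\ge C^{\rm rel}$. If $C^{\rm rel}<\infty$, there is a simple optimal solution.*

### 3.3 Assumptions

Fix a simple feasible $y$ with $c(y)<\infty$. All rules and couplings below are measurable.

The first assumption says that an arm with no budget constraint can join a copy that follows $\bar\pi$. In the basic case, $\mathcal D$ below is the diagonal and $D=0$, so part (a) is automatic.

**Assumption 1 (Merging).** *There are a measurable set $\mathcal D\subseteq\mathbb S^2$, a bounded measurable $D:\mathcal D\to[0,\infty)$ and a set $\mathbb S_\mu$ with $\mu(\mathbb S_\mu)=1$ such that the following hold.*

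*(a) For $(s,\hat s)\in\mathcal D$ and $a\in\mathbb A$, some coupling $(S',\hat S')$ of $P(s,a,\cdot)$ and $P(\hat s,a,\cdot)$ stays in $\mathcal D$ and satisfies*
$$c(s,a)+\mathbb E D(S',\hat S')\le c(\hat s,a)+D(s,\hat s).$$

*(b) For every $M$ there are $L\ge1$, $M'\ge M$, $\kappa>0$ and a steering rule. At each step $\ell<L$, the rule specifies an action $a_\ell(s,\hat s)$ and a coupling of $P(s,a_\ell,\cdot)$ with $Q(\hat s,\cdot)$. From any $s\in K_M$ and $\hat s\in K_M\cap\mathbb S_\mu$,*
$$\mathbb P\big((S_L,\hat S_L)\in\mathcal D,\ S_0,\dots,S_{L-1}\in K_{M'}\big)\ge\kappa .$$

Let $P_u$ be the kernel of the policy that chooses actions uniformly at random. A countable arm is *communicating and aperiodic* if $P_u$ is irreducible and aperiodic.

**Lemma 2.** *Let $\mathbb S$ be countable with every $K_M$ finite. Suppose that $P_u^t(s,\hat s)>0$ for all large $t$ whenever $\mu(\hat s)>0$. Then Assumption 1 holds with $\mathcal D$ the diagonal.*

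This covers every communicating and aperiodic arm, for every $y$. It also covers the assumption of [7].

The second assumption says that a group of some fixed size has a finite-cost rule with room in the budget. That cost may be far above the optimum.

**Assumption 2 (Stabilizability).** *There are $n\ge1$, integers $m_-<\alpha n<m_+$, a constant $b$ and a measurable $h:\mathbb S^n\to[0,\infty)$ such that the following hold.*

*(a) For each integer $m\in[m_-,m_+]$, some randomized decision rule $\sigma_m$ for $n$ arms fits $m$ and satisfies*
$$\mathbb E_{\mathbf a\sim\sigma_m(\cdot\mid\mathbf s)}\big[v(\mathbf s,\mathbf a)+P_{\mathbf a}h(\mathbf s)\big]\le h(\mathbf s)+b\quad\text{for all }\mathbf s.$$

*(b) For every $M$ and $\mathbf a$, the function $v(\cdot,\mathbf a)+P_{\mathbf a}h$ is bounded on $K_M^n$.*

*(c) If $(s_i,\hat s_i)\in\mathcal D$ for all $i$, then $h(\mathbf s)\le b(1+h(\hat{\mathbf s}))$.*

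Part (c) is automatic for the diagonal. For a classical RB with bounded costs, the whole assumption holds with $n=1$ and $h=0$. In the inequality form only $\sigma_{m_-}$ is needed, and a finite return cost supplies it.

**Lemma 3.** *Consider the inequality form, with $0\le m_-<\alpha n$. Let $h(\mathbf s)$ be the minimal expected total of $v$ before reaching a measurable set $F_0\subseteq\mathbb S^n$, using actions that fit $m_-$. Suppose each $v(\cdot,\mathbf a)+P_{\mathbf a}h$ is bounded on $F_0$ and on every $K_M^n$. Then Assumption 2(a,b) holds.*

## 4. Main results: policy and optimality guarantees

### 4.1 Algorithmic idea and the commitment policy

Independent stationary copies of $\bar\pi$ miss the budget by only $O(\sqrt N)$, however slowly they mix. Some of their requests must be refused. The difficulty is that a refusal in a remote state can be arbitrarily expensive. The policy therefore decides at the start of each remote excursion whether to support all of it.

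Split $N=nJ$ arms into groups of size $n$, with IDs $j=1,\dots,J$. Every arm carries a virtual state $\hat S_t$. Put
$$
\gamma=\min\{\alpha n-m_-,\,m_+-\alpha n\},\qquad \Lambda=nW,\qquad \delta=\frac{\gamma}{8(\Lambda+\gamma)} .
$$
Let $\bar c(s)=\sum_a\bar\pi(a\mid s)c(s,a)$, and let $Q$ act on a group independently in each coordinate.

**Lemma 4.** *After enlarging $b$, there is a measurable $g:\mathbb S^n\to[0,\infty]$, finite $\mu^n$-almost everywhere, with*
$$\sum_i\bar c(\hat s_i)+Qg(\hat{\mathbf s})\le g(\hat{\mathbf s})+b .$$

The lemma is proved in Section 6.1. The *core* $\mathcal C$ consists of the $\hat{\mathbf s}$ such that $h(\hat{\mathbf s})\le R$ and $P_{\mathbf a}(h+g)(\hat{\mathbf s})\le R$ for every $\mathbf a$ that $\bar\pi$ plays with positive probability at $\hat{\mathbf s}$. These quantities are finite almost everywhere, so we can fix $R$ with $\mu^n(\mathcal C)\ge1-\delta$. Take $M=4b$, and take $L,M',\kappa$ from Assumption 1(b).

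A group is *resting*, *steering* (with a clock $\ell$) or *synchronized*. A synchronized group is *committed* if its virtual state is outside $\mathcal C$.

A set of groups is *feasible* if all other groups can be given integer allotments in $[m_-,m_+]$ such that these allotments and the requests of the set add up to $B$. In the inequality form they must add up to at most $B$.

**Algorithm 1 (Commitment policy).** Initially all groups rest. Their virtual states are drawn independently from $\mu^n$ conditioned on $\{g\le R_N\}$, where $\mu^n(g\le R_N)^J\ge N/(N+1)$. At each time $t$:

1. *End of steering.* A steering group becomes synchronized if $\ell=L$ and all its real–virtual pairs are in $\mathcal D$. Otherwise, it rests if $\ell=L$ or if one of its real states is outside $K_{M'}$.
2. *Admission.* A synchronized group that was not committed at time $t-1$ is put to rest if at least $2\delta J$ other groups have virtual states outside $\mathcal C$.
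3. *Start of steering.* A resting group starts steering, with $\ell=0$, if all its real and virtual states are in $K_M$.
4. *Requests.* Sample $\hat A_t\sim\bar\pi(\cdot\mid\hat S_t)$ independently for all arms. A synchronized group requests the budget for these actions. A steering group requests the budget for its steering actions.
5. *Grants.* For $0\le j\le J$, let $\mathcal G_j$ contain all committed groups and all requesting groups with ID at most $j$. Grant $\mathcal G_j$ for the largest $j$ for which it is feasible. Other requesting groups are *refused* and put to rest. Each resting group receives an allotment $m$ and plays $\sigma_m$.
6. *Transitions.* Observe the new real states and advance the clocks. In granted groups, draw each new virtual state, conditionally on the real one, from the relevant coupling of Assumption 1. In a refused synchronized group, draw it from $P(\hat S_t,\hat A_t,\cdot)$. In all other groups, draw it from $Q(\hat S_t,\cdot)$.

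Lemma 6 shows that Step 5 is always possible. The core, the steering rule and the stabilizer do not depend on $N$, and the work per step is linear in $N$.

### 4.2 Optimality gap

**Theorem 1 (Optimality gap of the commitment policy).** *Under Assumptions 1 and 2, there are constants $N_0$ and $C_0$ such that the commitment policy $\pi$ satisfies*
$$
C(\pi,\mathbf S_0)\le c(y)+\frac{C_0}{\sqrt N}
$$
*for every $\mathbf S_0$ and every multiple $N\ge N_0$ of $n$. In the inequality form, padding with simulated arms gives the bound for all $N\ge N_0$. If the arm is regular and $y$ is optimal, then*
$$
C^{\rm rel}\le C^*(N,\mathbf S_0)\le C(\pi,\mathbf S_0)\le C^{\rm rel}+\frac{C_0}{\sqrt N}. \tag{1}
$$

For finite arms, Theorem 1 contains the $O(1/\sqrt N)$ guarantee of [7].

The order in (1) cannot be improved. Let the states be i.i.d. fair bits, let a passive arm in state $1$ cost $1$, and take $\alpha=1/2$. Then $C^{\rm rel}=0$ and $C^*=\mathbb E(\mathrm{Bin}(N,\frac12)-B)^+/N=\Theta(1/\sqrt N)$.

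### 4.3 A single-armed criterion for stabilizability

**Theorem 2 (Single-armed drift implies stabilizability).** *Consider the inequality form. Let $V\ge1$ be measurable and bounded on each $K_M$, with $c(s,a)\le V(s)$. Suppose there are a stationary single-armed policy $\rho$ and constants $\lambda\in(0,1)$, $b_0$, $\Gamma\ge1$ and $\alpha_0<\alpha$ such that:*

*(i) $P_\rho V\le\lambda V+b_0$;*

*(ii) $\limsup_{t\to\infty}\sup_{s:V(s)\le M}\mathbb E_s^\rho\, w(A_t)\le\alpha_0$ for every $M$;*

*(iii) $P_aV\le\Gamma V$ for every action $a$.*

*Then Assumption 2(a,b) holds. In particular, (1) holds if the arm is also countable, communicating and aperiodic, with finite sets $K_M$.*

The policy $\rho$ may need constant service in all large states, and every other policy may be unstable.

### 4.4 Necessity of stabilizability

**Example 1 (Unichain and aperiodicity are not sufficient).** Let $\mathbb S=\{0,1,\dots\}$, $c(s,a)=s$ and $\alpha=1/4$. From $0$, either action leads to $1$ with probability $1/6$ and otherwise stays. From $s\ge1$, activation moves up by one with probability $1/4$ and down by one otherwise. The passive action leads from $s\ge1$ to $2^{s^2}$.

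The policy "activate if and only if $s\ge1$" is irreducible, aperiodic and geometrically ergodic. Its idle and busy periods have means $6$ and $2$, so it uses budget $1/4$. It makes the state stochastically minimal, so it solves the relaxation, and $C^{\rm rel}<\infty$.

Now take any $N$-armed policy and any $t>k\ge1$. With probability at least $6^{-Nk}$, every arm increases in each of the $k$ steps ending at time $t-1$. Some arm is then passive in a state at least $k$. The expected total cost at time $t$ is thus at least $6^{-Nk}2^{k^2}$. Since $k$ is arbitrary, $C^*(N,\mathbf S_0)=\infty$.

The same lower bound holds for every $\alpha<1$. Hence condition (iii) cannot be dropped from Theorem 2.

The next theorem shows that, for two classes of arms, infinite cost is essentially the only way in which Whittle's bound can fail. Define
$$
\alpha_c=\inf\{m/n:\ n\text{ arms with budget }m\text{ have finite average cost for some policy and initial state}\}.
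$$

**Theorem 3 (Dichotomy).** *Consider the inequality form and a countable, communicating and aperiodic arm with finite sets $K_M$. Suppose that one of the following holds.*

*(A) For each $s$ there is $\chi(s)<\infty$ with $P(s,a,\cdot)\le\chi(s)P(s,a',\cdot)$ for all $a,a'$.*

*(B) $\mathbb S=\{0,1,\dots\}$, each $c(\cdot,a)$ is nondecreasing, and each $P(s,a,\cdot)$ is finitely supported, is stochastically increasing in $s$, and gives positive mass to $\{s'>s\}$.*

*If $\alpha<\alpha_c$, then $C^*(N,\mathbf S_0)=\infty$ for all $N$ and $\mathbf S_0$. If $\alpha>\alpha_c$, then Assumption 2 holds, $C^{\rm rel}<\infty$, and (1) holds.*

## 5. A meta-theorem and its proof

In our application, $u_j$ will be the long-run loss of group $j$, and $p_j$ the long-run frequency with which it is refused. Let $u_j\ge0$ and $p_j\in[0,1]$ for $j\le J$, and let $H,\delta>0$ and $k_0\ge1$.

**Condition 1 (Bounded damage).** For every $j$, $\;u_j\le H\big(p_j+e^{-2\delta^2J}\big)$.

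**Condition 2 (Ordered refusals).** Whenever $k=J-j\ge k_0$,
$$
p_j\le 6e^{-2\delta^2k^2/J}+\frac1{2\delta k}\sum_{i\le j}u_i .
$$

**Theorem 4 (Meta-theorem).** *Under Conditions 1 and 2,*
$$
\sum_{j=1}^Ju_j\le \frac{7H\sqrt J}{\delta}+2Hk_*,\qquad k_*=\Big\lceil\max\big\{k_0,\ H/\delta,\ \sqrt{HJ/\delta^3}\big\}\Big\rceil .
$$

*Proof.* Condition 1 gives $u_j\le2H$, so the last $k_*$ groups contribute at most $2Hk_*$.

Let $\beta=H/(2\delta)$ and $T_k=\sum_{i\le J-k}u_i$. For $k_*\le k<J$, the two conditions give
$$
T_k-T_{k+1}\le 7He^{-2\delta^2k^2/J}+\frac\beta k T_k .
$$
Since $\beta/k\le1/2$, and $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
$$
T_k\le e^{2\beta/k_*}\big(T_{k+1}+7He^{-2\delta^2k^2/J}\big).
$$
Iterate from $T_J=0$. For $k\ge k_*$ we have $2\beta k/k_*\le2\beta k^2/k_*^2\le\delta^2k^2/J$. Therefore
$$
T_{k_*}\le7H\sum_{k\ge k_*}e^{2\beta k/k_*-2\delta^2k^2/J}\le7H\sum_{k\ge1}e^{-\delta^2k^2/J}\le\frac{7H\sqrt J}{\delta}.\qquad\square
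$$

No smallness of $H$ is required, so one refusal may cause many others. The Gaussian tail in $k$ outweighs this amplification.

## 6. Proof of Theorem 1 (Optimality gap of the commitment policy)

Let $N=nJ$. We allow any integer budget with $|B-\alpha N|\le\sqrt N$, which will cover the padding.

Set $I_t(j)=0$ if group $j$ is synchronized and granted at time $t$, and $I_t(j)=1$ otherwise. Let $v_t(j)$ be the value of $v$ at the group's real states and actions. Define
$$
u_j=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[I_t(j)v_t(j)],\qquad p_j=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(j\text{ is refused at }t).
$$

### 6.1 The virtual system

*Proof of Lemma 4.* It suffices to treat one arm and sum over coordinates. Choose $b'$ larger than $\int\bar c\,d\nu$ for each of the finitely many ergodic components $\nu$ of $\mu$. Put $f=\bar c-b'$, $g_0=0$ and $g_{k+1}=(f+Qg_k)^+$. These functions increase to a limit satisfying $g=(f+Qg)^+$, which gives the inequality.

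Finiteness follows from the usual proof of Hopf's maximal lemma [26]. Each $g_k$ is $\nu$-integrable, and $f=g_{k+1}-Qg_k$ on $\{g_{k+1}>0\}$. Hence
$$
\int_{\{g_{k+1}>0\}}f\,d\nu\ge\int g_{k+1}\,d\nu-\int g_k\,d\nu\ge0 .
$$
So $\int_{\{g>0\}}f\,d\nu\ge0>\int f\,d\nu$, and thus $\nu(g=0)>0$. The set $\{g<\infty\}$ is absorbing because $Qg\le g+b'$. By ergodicity it has full $\nu$-measure. $\square$

**Lemma 5 (Independence).** *The virtual states of the groups are independent Markov chains with kernel $Q$. Their joint law is at most $1+1/N$ times the stationary law. For each $t$, the joint law of the $N$ pairs $(\hat S_t,\hat A_t)$ is at most $(1+1/N)\,y^{\otimes N}$.*

*Proof.* Condition on the history through Step 3 at time $t$. The virtual actions are independent with laws $\bar\pi(\cdot\mid\hat S_t)$.

Condition on these actions as well. Whatever is granted, the new virtual states are independent. Their laws are $P(\hat S_t,\hat A_t,\cdot)$ in groups that were synchronized after Step 3, and $Q(\hat S_t,\cdot)$ in the others. Averaging over the virtual actions gives independent $Q$-transitions. The density bounds follow from the initialization. $\square$

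### 6.2 Lemmas verifying Conditions 1 and 2; proof of Theorem 1

**Lemma 6.** *For large $N$, the set $\mathcal G_0$ is always feasible, and Condition 2 holds with $k_0=4\sqrt N/\gamma$.*

**Lemma 7.** *Condition 1 holds with a constant $H$ that does not depend on $N$ or $\mathbf S_0$.*

*Proof of Theorem 1.* By Theorem 4, $\sum_ju_j=O(\sqrt N)$.

Extend $D$ by zero outside $\mathcal D$. For an arm in group $j$, write $D_t=D(S_t,\hat S_t)$. Assumption 1(a) applies when $I_t(j)=0$, so
$$
\mathbb E\,c(S_t,A_t)\le\mathbb E\,c(\hat S_t,\hat A_t)+\mathbb E[D_t-D_{t+1}]+\mathbb E\big[I_t(j)\big(c(S_t,A_t)+\|D\|_\infty\big)\big].
$$
Sum over arms and times. The middle terms telescope, and Lemma 5 gives
$$
C(\pi,\mathbf S_0)\le\Big(1+\frac1N\Big)c(y)+\frac{1+\|D\|_\infty}{N}\sum_ju_j=c(y)+O(1/\sqrt N).
$$

For general $N$ in the inequality form, add fewer than $n$ simulated arms to reach a multiple $N'$ of $n$, and keep the budget $\lfloor\alpha N\rfloor$. For large $N$ this budget is within $\sqrt{N'}$ of $\alpha N'$. Costs are nonnegative, so the per-arm bound grows by at most the factor $N'/N=1+O(1/N)$. Finally, (1) follows from Lemma 1. $\square$

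### 6.3 Proof of Lemma 6

Write $\langle x\rangle=|x|$ in the equality form and $\langle x\rangle=x^+$ in the inequality form. Let $q_i$ be the request of group $i$, and let $\hat q_i$ be the consumption of its virtual actions. Both lie in $[0,\Lambda]$. By the definition of $\gamma$, a set $\mathcal G$ is feasible if
$$
\Big\langle\sum_{i\in\mathcal G}(q_i-\alpha n)\Big\rangle+\sqrt N\le\gamma(J-|\mathcal G|). \tag{2}
$$

At most $2\delta J+1$ groups are committed at any time. Indeed, if some group is newly committed, Step 2 shows that fewer than $2\delta J$ other groups have virtual states outside $\mathcal C$. If none is newly committed, the committed set can only shrink. Thus (2) holds for $\mathcal G_0$ once $\gamma J/4+\Lambda+\gamma+\sqrt N\le\gamma J$.

Fix $t$ and $j$ with $k=J-j\ge k_0$. Let $U$ count the groups $i\le j$ that are not synchronized after Step 3. Let $Z$ count the groups $i>j$ whose virtual states are outside $\mathcal C$. Put $X=\langle\sum_{i\le j}(\hat q_i-\alpha n)\rangle$. Then
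$$
\Big\langle\sum_{i\in\mathcal G_j}(q_i-\alpha n)\Big\rangle\le X+\Lambda U+\Lambda Z,\qquad J-|\mathcal G_j|\ge k-Z .
$$

If group $j$ is refused, then $\mathcal G_j$ is infeasible. By (2) and $\sqrt N\le\gamma k/4$, this implies
$$
X+\Lambda U+(\Lambda+\gamma)Z>3\gamma k/4 .
$$
Hence $X>2\delta\Lambda k$, or $Z>2\delta k$, or $U>2\delta k$.

Under the stationary law, Hoeffding's inequality bounds the probabilities of the first two events by $2e^{-8\delta^2k^2/J}$ and $e^{-2\delta^2k}$. By Lemma 5, their actual probabilities sum to at most $6e^{-2\delta^2k^2/J}$. For the third event, apply Markov's inequality with $U\le\sum_{i\le j}I_t(i)v_t(i)$. Averaging over $t$ gives Condition 2. $\square$

### 6.4 Proof of Lemma 7

Fix a group and omit its ID. Let $\psi_\ell(\mathbf s,\hat{\mathbf s})$ be the probability that uninterrupted steering from clock $\ell$ succeeds in Step 1. Thus $\psi_L$ is the indicator that all pairs are in $\mathcal D$. For $\ell<L$, $\psi_\ell$ is zero if $\mathbf s\notin K_{M'}^n$, and is otherwise the one-step expectation of $\psi_{\ell+1}$. Almost surely, $\psi_0\ge\kappa^n$ whenever steering starts.

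Define the finite constants
$$
H_1=2b+2\sup_{\mathbf s\in K_{M'}^n}\max_{\mathbf a}\big(v(\mathbf s,\mathbf a)+P_{\mathbf a}h(\mathbf s)\big),\qquad H_2=H_1L/\kappa^n,
$$
and the Lyapunov function
$$
\Phi=\begin{cases}
0&\text{if synchronized},\\
2h(\mathbf s)+2g(\hat{\mathbf s})+H_2&\text{if resting},\\
2h(\mathbf s)+2g(\hat{\mathbf s})+H_2(1-\psi_\ell)+H_1(L-\ell)&\text{if steering}.
\end{cases}
$$
Let $\Phi_t$ be its value after Step 3 at time $t$, and let $\Phi_t'$ be its value after Step 6. The initialization gives $\mathbb E\Phi_0<\infty$.

**Steps 4–6.** Condition on the history and on the virtual actions, which determine the grants. We compare $\mathbb E[\Phi_t'+I_tv_t]$ with $\Phi_t$ in five cases.

- *Synchronized and granted.* Both quantities are zero.
- *Steering and granted.* The term $\psi$ is preserved in expectation, $Qg\le g+b$, and the clock term drops by $H_1$. The difference is at most $v_t+2P_{\mathbf a}h+2b-H_1\le0$.
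- *Resting after Step 3.* By Assumption 2(a) and Lemma 4, the difference is at most $4b-\mathbb Ev_t-\sum_i\bar c(\hat s_i)$. Some real or virtual state lies outside $K_{4b}$, so this is nonpositive.
- *Steering and refused.* The switch to rest adds at most $H_2$, and the resting step adds at most $4b$.
- *Synchronized and refused.* The group was not committed, so $\hat{\mathbf s}\in\mathcal C$. By Assumption 2(c), $h(\mathbf s)\le b(1+R)$. The difference is at most $H_2+2b(2+R)+2R$.

Hence, for a constant $H_3$,
$$
\mathbb E[\Phi_t'+I_tv_t]\le\mathbb E\Phi_t+H_3\,\mathbb P(\text{refused at }t). \tag{3}
$$

**Steps 1–3 at time $t+1$.** Ending a failed steering attempt does not increase $\Phi$, because then $\psi=0$. Starting an attempt does not increase it, because $H_2\kappa^n=H_1L$. Becoming synchronized does not increase it either.

So an increase requires the group to be put to rest in Step 2. This can happen only on the event $E$ that at least $2\delta J$ other groups have virtual states outside $\mathcal C$ at time $t+1$.

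If the group has just finished steering, the net increase is at most $H_2$. Otherwise it was synchronized, granted and not committed at time $t$. In that case $\hat{\mathbf S}_t\in\mathcal C$, and its pairs are in $\mathcal D$ at time $t+1$. In both cases
$$
\Phi_{t+1}-\Phi_t'\le\mathbf 1_E\Big(H_2+\mathbf 1\{\hat{\mathbf S}_t\in\mathcal C\}\,\big(2b(1+h)+2g\big)(\hat{\mathbf S}_{t+1})\Big).
$$

The right side depends only on virtual states, and its two factors are independent by Lemma 5. The second factor has bounded expectation by the definition of $\mathcal C$. Hoeffding's inequality and Lemma 5 give $\mathbb P(E)\le2e^{-2\delta^2J}$.

Combining this with (3), we find a constant $H$ such that
$$
\mathbb E\Phi_{t+1}+\mathbb E[I_tv_t]\le\mathbb E\Phi_t+H\big(\mathbb P(\text{refused at }t)+e^{-2\delta^2J}\big).
$$
Sum over $t<T$, use $\Phi_T\ge0$, and divide by $T$. $\square$

## 7. Proof of Theorem 2 (Single-armed drift implies stabilizability)

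We build an $n$-armed policy that works in windows of $L$ steps. Symbols introduced in this section are local to it. Put $b_1=\max\{1,b_0/(1-\lambda)\}$, so that $P_\rho^tV\le\lambda^tV+b_1$.

### 7.1 The policy

Choose the constants in the following order.

1. Choose $\varepsilon\in(0,1)$ and $\alpha'$ with $\alpha_0+(2W+2)\varepsilon<\alpha'<\alpha$. Let $\eta=\min\{\frac12,\frac14\log\frac1\lambda\}$.
2. Choose $\omega>0$ with $\eta\varepsilon e^{\omega\varepsilon/2}\ge4\log(2\Gamma)$. Let $q=e^\omega/\varepsilon$ and $\varepsilon'=1/(2q)$, so that $\varepsilon'\le\varepsilon$.
3. Choose $r\ge1$ with $\zeta:=2b_1(1+\log r)/r\le\eta e^{-\omega}\varepsilon'/4$.

Call an arm *low* if $V\le r$ and *high* otherwise.

Set $t_1=0$. A low arm that stays passive until time $t_k$ has $\mathbb EV\le\Gamma^{t_k}r$ at that time. Suppose it follows $\rho$ from then on. By Markov's inequality and (ii), there is $t_{k+1}>t_k$ such that its expected consumption is at most $\alpha_0+\varepsilon$ at all times $t\ge t_{k+1}$, uniformly over low initial states.

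Let $\bar k=\lceil W/\varepsilon\rceil$, and let the arm choose its starting time uniformly from $t_1,\dots,t_{\bar k}$. Any given time lies in at most one interval $[t_k,t_{k+1})$. So the arm's expected consumption is at most $\alpha_0+2\varepsilon$ at every time.

Next choose $L>t_{\bar k}$ such that
$$
\lambda^{L-t_{\bar k}}\Gamma^{t_{\bar k}}r\le b_1,\qquad \lambda^L\le\tfrac14,\qquad 2\lambda^{L/2}+e^{-L}\le e^{-\eta L}.
$$
Finally, take $n$ large and $m_-=\lfloor\alpha'n\rfloor$. All $o(1)$ and $O(1/n)$ terms below are uniform in the state.

At the start of a window, assign the following independent plans.

- The $\lceil\varepsilon n\rceil$ high arms with the smallest IDs and the $\lceil\varepsilon n\rceil$ high arms with the largest $V$ are *served*: they follow $\rho$. If there are fewer high arms, all are served.
- The remaining high arms are *idle*: they stay passive.
- The low arms use the randomized start described above.

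If the planned consumption ever exceeds $m_-$, all arms are passive from that step until the window ends. Call this event $O$.

Let $O_i\supseteq O$ be the event that the planned consumption of the arms other than $i$ exceeds $m_--W$ at some step. The mean planned consumption at each step is at most $2W\lceil\varepsilon n\rceil+(\alpha_0+2\varepsilon)n$. Hoeffding's inequality therefore gives $\mathbb P(O_i)=o(1)$.

### 7.2 Two Lyapunov functions

Write $V_i=V(s_i)$ and $\theta_i=e^{-\omega i/n}$. Define
$$
Y=\sum_iV_i,\qquad z_i=\mathbf 1\{V_i>r\}\Big(1+\frac{\log V_i}{L}\Big),\qquad G=\exp\Big(\frac{qL}{n}\sum_i\theta_iz_i\Big).
$$
A prime denotes the value at the end of the window. Call a state *crowded* if at least $\varepsilon'n$ arms are high.

**Lemma 8.** *There are constants $C_1$ and $\kappa_1>0$ such that, for large $n$, $\mathbb EG'\le C_1G$ in every state and $\mathbb EG'\le(1-\kappa_1)G$ in crowded states.*

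*Proof.* Let $\Pi=\prod_iV_i^{q\theta_i/n}$. Then $G\le e^{qL}\Pi$ and $\Pi\le r^qG$. For $n\ge2q$, independence, Jensen's inequality and (iii) show that one step multiplies the expectation of $\Pi^2$ by at most $\Gamma^{2q}$, whatever the actions.

Thus $\mathbb E(G')^2\le C_1^2G^2$ with $C_1=(e^L\Gamma^Lr)^q$. This proves the first claim. By Cauchy–Schwarz it also gives $\mathbb E[G'\mathbf 1_O]=o(1)G$. It therefore suffices to prove the second claim for the planned trajectories, which are independent.

For these trajectories put $\xi_i=\max\{z_i'-z_i,-1\}$. We have $-1\le\xi_i\le1+\log r+\log^+(V_i'/V_i)$, so $\mathbb Ee^{\xi_i}\le er(1+\Gamma^L)$. Consequently $\log\mathbb Ee^{x\xi_i}\le x\,\mathbb E\xi_i+O(x^2)$, uniformly for $0\le x\le\frac12$. Hence
$$
\log\frac{\mathbb EG'}{G}\le\frac{qL}{n}\sum_i\theta_i\,\mathbb E\xi_i+O(1/n). \tag{4}
$$

Since $(1+\log x)/x$ decreases on $[1,\infty)$, the bound $\mathbb EV_i'\le2b_1$ implies
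$$
\mathbb E\big[\mathbf 1\{V_i'>r\}(1+\log V_i')\big]\le\zeta. \tag{5}
$$
We now bound $\mathbb E\xi_i$ in each case.

- *Low arm.* Here $\mathbb EV_i'\le2b_1$, so (5) gives $\mathbb E\xi_i\le\zeta$.
- *Idle arm.* Here $\xi_i\le L^{-1}\log(1+V_i'/V_i)$, so $\mathbb E\xi_i\le\log(2\Gamma)$.
- *Served arm with $\lambda^{L/2}V_i\ge b_1$.* Here $\mathbb EV_i'\le2\lambda^{L/2}V_i$ and $\xi_i\le L^{-1}\log(V_i'/V_i+e^{-L})$. Jensen's inequality gives $\mathbb E\xi_i\le-\eta$.
- *Any other served arm.* Here $\mathbb EV_i'\le2b_1$, so (5) gives $\mathbb E\xi_i\le-1+\zeta\le-\eta$.

Suppose some arm is idle. Then the first $\lceil\varepsilon n/2\rceil$ high arms are served, and their IDs are smaller than every idle ID by at least $\varepsilon n/2$. Therefore
$$
\sum_{\rm served}\theta_i\ge\frac\varepsilon2e^{\omega\varepsilon/2}\sum_{\rm idle}\theta_i .
$$
By the choice of $\omega$, the idle arms cancel at most half of the negative contribution of the served arms.

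In a crowded state at least $\varepsilon'n$ arms are served. Thus
$$
\frac1n\sum_i\theta_i\,\mathbb E\xi_i\le\zeta-\frac\eta2e^{-\omega}\varepsilon'\le-\frac\eta4e^{-\omega}\varepsilon' .
$$
Substituting into (4) proves the second claim. $\square$

### 7.3 Proof of Theorem 2

Given the planned trajectories of the other arms, arm $i$ is a controlled single arm, so (iii) applies to it. The event $O_i$ is determined by those trajectories. Hence
$$
\mathbb E[V_i'\mathbf 1_O]\le\mathbb P(O_i)\,\Gamma^LV_i=o(1)V_i .
$$

If arm $i$ is idle, then at least $\varepsilon n$ high arms have $V\ge V_i$. So $G\ge V_i^{q e^{-\omega}\varepsilon}=V_i$. Idle arms exist only in crowded states. For large $n$ it follows that
$$
\mathbb EY'\le\tfrac12Y+2b_1n+n\Gamma^LG\,\mathbf 1\{\text{crowded}\}.
$$

Fix such an $n$, and put $F=Y+(n\Gamma^L/\kappa_1)G$. In crowded states, Lemma 8 gives $\mathbb EF'\le F-Y/2+2b_1n$. In other states,
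$$
G\le(e^L\max_iV_i)^{q\varepsilon'}\le e^{L/2}\sqrt Y ,
$$
so the expected increase of the $G$ term is at most a constant times $\sqrt Y$. In all states, therefore,
$$
\mathbb EF'\le F-Y/4+b_2
$$
for some constant $b_2$.

Let $F_0=\{Y\le8b_2\}$, and repeat the windows until one starts in $F_0$. The expected sum of $Y$ over the earlier window starts is at most $8F$. The expected total of $v$ in a window is at most $2L\Gamma^LY$. So the function $h$ of Lemma 3 satisfies $h\le16L\Gamma^LF$.

By (iii) and the bound on $\Pi$, each $v+P_{\mathbf a}F$ is bounded wherever $Y$ is bounded. This includes $F_0$ and each $K_M^n$. Lemma 3 now gives Assumption 2(a,b).

For the last assertion, the stabilized group has finite average cost, so $C^{\rm rel}<\infty$ by Lemma 1. Apply Lemmas 1 and 2 and Theorem 1. $\square$

## 8. Proof of Theorem 3 (Dichotomy)

The case $\alpha<\alpha_c$ follows from the definition of $\alpha_c$.

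Let $\alpha>\alpha_c$, and choose $n$ and $m_-<\alpha n$ for which some policy has finite average cost. Apply the argument of Lemma 1 to the joint occupation measures of these $n$ arms. It gives a stationary rule $\sigma$ that fits $m_-$ and has an invariant law with finite cost.

Choose a positive recurrent class in the support of this law, and a state $\mathbf o$ in that class. From every state in the class, the expected total of $v$ until the next visit to $\mathbf o$ is finite.

*Case (A).* The chain under $\sigma$ has the same possible transitions as $P_u^{\otimes n}$. That chain is irreducible, because $P_u$ is irreducible and aperiodic. So the class is all of $\mathbb S^n$. With $F_0=\{\mathbf o\}$, the function $h$ of Lemma 3 satisfies
$$
P_{\mathbf a}h(\mathbf s)\le\Big(\prod_i\chi(s_i)\Big)P_\sigma h(\mathbf s)<\infty .
$$

*Case (B).* At each step, all coordinates increase with positive probability. So every $\mathbf s$ is dominated coordinatewise by some $\mathbf s^+$ in the class. Simulate $\sigma$ from $\mathbf s^+$, copy its actions, and couple the transitions monotonically. The real system reaches the finite set $F_0=\{\mathbf x\le\mathbf o\}$ no later than the simulation reaches $\mathbf o$, and at no greater cost. Thus $h$ is finite, and finite supports make $P_{\mathbf a}h$ finite.

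In both cases $F_0$ and the sets $K_M^n$ are finite. Lemma 3 gives Assumption 2, with $\mathcal D$ the diagonal. Lemmas 1 and 2 and Theorem 1 complete the proof. $\square$

## 9. Applications

All arms in this section are classical and regular. In each case we verify the assumptions for every simple feasible $y$ of finite cost, so (1) follows. The first three examples use the inequality form.

### 9.1 Queues with polynomial holding costs

An activated nonempty queue loses one job with probability $p$. Then $\Xi$ jobs arrive, where $\mathbb P(\Xi=0)$ and $\mathbb P(\Xi=1)$ are positive. The cost is $s^d$ for an integer $d\ge1$, and $\mathbb E\,\Xi^{d+1}<\infty$.

Suppose $\alpha>\mathbb E\Xi/p$. Choose $m_-/n$ strictly between these two numbers, and activate $m_-$ of the $n$ queues uniformly at random. Each nonempty queue then has negative mean increment. A binomial expansion shows that a large multiple of $\sum_is_i^{d+1}$ satisfies Assumption 2, and Lemma 2 gives Assumption 1. So (1) holds for every budget above the load.

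### 9.2 Age of information and remote estimation

The age $s\ge1$ resets to $1$ with probability $p>0$ under activation, and otherwise increases by one. Suppose $c(s)\to\infty$ and $c(s)=O(\theta^s)$ for some $\theta>1$ with $\theta(1-p)<1$. Such exponential costs arise in the remote estimation of unstable linear systems.

Take $V$ proportional to $\theta^s$. Let $\rho$ activate surely when $s>r$ and with probability $\varepsilon$ otherwise. Conditions (i) and (iii) of Theorem 2 are immediate. For $t\ge r$, the activation probability is at most $\varepsilon+(1-\varepsilon p)^r$, which can be made arbitrarily small. So (1) holds for every $\alpha\in(0,1)$.

### 9.3 Kalman filters with packet loss

The state and the cost are the prediction variance $s\in[1,\infty)$. Activation yields a measurement with probability $p\in(0,1)$. The next state is
$$
\frac{\phi\sigma^2s}{\sigma^2+s}+1\quad\text{with a measurement},\qquad \phi s+1\quad\text{without one}.
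$$
Assume $\phi\ge1$ and $\phi(1-p)<1$. The second condition is needed for finite cost even under constant activation.

Take $\mathcal D=\{s\le\hat s\}$ and $D=0$. Both maps are increasing, so using the same loss outcome gives Assumption 1(a).

For Assumption 1(b), activate for $L\ge\phi\sigma^2$ steps and couple independently. The real states stay bounded. With probability at least $p(1-p)^L$, the real arm is measured at the last step and the virtual arm is never measured. Then $S_L\le\phi\sigma^2+1\le\hat S_L$.

Theorem 2 applies with $V(s)=s$ and the policy $\rho$ of Section 9.2. Indeed, a variance above a large threshold $r$ requires a long run without measurements. The resulting $h$ is nondecreasing, because $F_0$ is a down-set and value iteration preserves monotonicity. This gives Assumption 2(c). So (1) holds for every $\alpha\in(0,1)$.

### 9.4 Partially observed arms

Let each arm be a finite partially observed MDP with costs in $[0,1]$, arbitrary observation probabilities, and hidden transition probabilities at least $\varepsilon>0$. The state is the belief, which lies in the compact set of distributions with all entries at least $\varepsilon$. Costs are bounded, so Assumption 2 holds in both budget forms.

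Let $d\le\bar d<\infty$ be the Hilbert projective distance between two beliefs. Their costs differ by at most $d$. Under a common action, their observations can be coupled to agree with probability at least $e^{-d}$. When they agree, the new distance satisfies $d'\le\tau d$ for a fixed $\tau<1$. This holds because Bayes' rule is nonexpansive in this distance and a positive matrix is a strict contraction [27].

Take $\mathcal D=\mathbb S^2$, $\beta=2/(1-\tau)$ and $D=e^{\beta\bar d}(1-e^{-\beta d})$. Then $\mathbb Ee^{-\beta d'}\ge e^{-d-\beta\tau d}=e^{-\beta d}e^{d}$, so
$$
D-\mathbb ED'\ge e^d-1\ge d .
$$
This is Assumption 1(a), and part (b) is trivial. So (1) holds for every $\alpha\in(0,1)$ in both forms.

## 10. Conclusion and discussions

Under a communication condition, stabilizability suffices for the $O(1/\sqrt N)$ optimality gap to hold on infinite state spaces with unbounded costs. Slow mixing and heavy tails affect only the constants. For the arms of Theorem 3, Whittle's bound is asymptotically exact at every noncritical budget at which a finite cost is possible.

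Several questions remain. We do not treat the critical budget $\alpha=\alpha_c$. Theorems 2 and 3 concern the inequality form, while the equality form needs the two-sided rule of Assumption 2. The group size in Theorem 2, and hence $N_0$ and $C_0$, may be very large. It is also open whether the faster rates of [5, 11, 13] extend to this setting.

## Appendix A. Proofs of the preliminary lemmas

*Proof of Lemma 1.* Take a policy with finite average cost. Let $y_T$ be the law of $(S_t(i),A_t(i))$, with $t<T$ and $i\le N$ chosen uniformly. The costs $c(y_T)$ are bounded and the sets $K_M$ are compact, so a subsequence converges weakly to some $y$.

For bounded continuous $f$, telescoping gives $|\int(P_af-f)\,dy_T|\le2\|f\|_\infty/T$. Weak continuity of $P$ yields the balance equation for $y$. The budget constraint passes to the limit, and lower semicontinuity bounds $c(y)$ by the cost of the policy. The same compactness argument, applied to a minimizing sequence, gives an optimal $y$.

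Decompose its marginal $\mu$ into ergodic invariant laws of $Q$, keeping $\bar\pi$ fixed. The pair $(\int w\,dy,\ c(y))\in\mathbb R^2$ is the mean of the corresponding pairs of the components, so it lies in their convex hull. By Carathéodory's theorem, a mixture of at most three components has the same pair. $\square$

*Proof of Lemma 2.* Let $\mathbb S_\mu$ be the support of $\mu$, whose states are recurrent under $Q$. Take $L$ to be a large common multiple of the periods of the finitely many states in $K_M\cap\mathbb S_\mu$. Then $Q^L(\hat s,\hat s)>0$ and $P_u^L(s,\hat s)>0$ for all $s\in K_M$ and $\hat s\in K_M\cap\mathbb S_\mu$.

Choose $M'$ so that $K_{M'}$ contains one $P_u$-path of length $L$ for each such pair. With independent coupling and uniformly random actions, the event in Assumption 1(b) has positive probability from each pair. Backward induction gives a deterministic Markov rule that maximizes this probability from all pairs at once. There are finitely many pairs, so $\kappa>0$. $\square$

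*Proof of Lemma 3.* Costs are nonnegative and the action set is finite. Hence $h$ is the increasing limit of value iteration from zero, is measurable, and solves the Bellman equation [24]. That is, $h=0$ on $F_0$, and elsewhere
$$
h=\min_{\mathbf a\text{ fits }m_-}\big(v(\cdot,\mathbf a)+P_{\mathbf a}h\big).
$$
Every state lies in some $K_M^n$, so $h$ is finite.

Use a minimizing action outside $F_0$ and the passive action on $F_0$. This rule fits every $m\ge m_-$. It satisfies Assumption 2(a) with $b=\sup_{F_0}(v(\cdot,\mathbf 0)+P_{\mathbf 0}h)$. Part (b) is the hypothesis. $\square$
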